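\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Role of the Field Size in Probabilistic Group Testing with Attacked Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded matrix-vector product over a field with $q$ elements is shared among $n$ workers. The server must find the at most $L$ workers that were attacked in a given time-slot, with error probability at most $n^{-\beta}$. As in the scheme of Jain, Cardone and Mohajer, each test is a parity check with random nonzero coefficients, and it reveals only whether the check holds. The noise of several workers can cancel, and that scheme takes $q$ very large to prevent this. We show that, when the attacked workers corrupt the same coordinate of their results, cancellations can reduce the number of tests. Let $a=\log_2(n/L)$ and $b=\ln(Ln^\beta)/\ln^2 2$, and assume that $\beta$ is bounded away from zero, $b=o(L)$ and $Lb^2\le n$. Then the least number of non-adaptive tests, over all choices of pools and all decoders, is asymptotically within a factor of two of $L\max\{a,\min(q,b)\}$. It is asymptotically equal to this value when $q\ll a$, when $a\ll q\ll b$, and when $q\ge 2b$. Thus, small fields attain the counting bound $La$, which Boolean tests miss by a factor of $b/a$ when $b>a$, and this advantage is entirely lost once the field has $2b$ elements.
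\end{abstract}

\section{Introduction}
A server that encodes a matrix with a linear code before distributing it can audit its workers, because correct results satisfy the parity checks of the code. A violated check shows that some worker in its support returned a wrong result. Parity checks can therefore serve as group tests~\cite{solanki,jcm}. Jain, Cardone and Mohajer~\cite{jcm} start from a binary contact matrix, which lists the workers in each test, and replace its ones by random nonzero field elements. They identify $L$ unreliable workers out of $n$, each attacked with probability $\alpha$ per time-slot, using $M\le 450(1+\beta)L\log(n)/\alpha$ tests. Over a field with $q$ elements, their error bound is $n^{-\beta}+M/q$. The second term accounts for \emph{accidental zeros}, that is, checks in which the noise of several workers cancels. Their analysis thus needs $q\gg M$. For smaller fields, they suggest treating accidental zeros as the errors of a $Z$-channel~\cite[Remark~3]{jcm}.

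In this work, we ask how the number of tests really depends on $q$. We study the identification of the workers attacked in one time-slot, which is the whole identification problem when $\alpha=1$. Two extreme cases are familiar. If nothing cancels, the tests are Boolean. For $L=n^\theta$ with $0<\theta<1$ and vanishing error probability, the non-adaptive threshold is then $L\max\{\log_2(n/L),\ln L/\ln^2 2\}$~\cite{optimal} (see~\cite{bay} for other sparsities). This exceeds the counting bound $L\log_2(n/L)$ for $\theta>0.41$. The obstacle is a \emph{disguised} worker, each of whose tests contains another attacked worker. If instead $q=2$ and the noise is scalar, then a test reveals the parity of the number of attacked workers in it~\cite{kiss}, and syndrome decoding attains the counting bound. For intermediate $q$, the outcomes depend on unknown noise values. Compressed sensing over finite fields~\cite{draper} does not cover this case, since it observes the full value of each check. Zero/nonzero measurements do appear in one-bit compressed sensing over the reals, where designs are built to avoid accidental zeros~\cite{li}. We know of no earlier thresholds for intermediate field sizes.

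Our starting point is that an accidental zero is a linear equation in the noise values. About $qL$ dense checks produce $L$ such equations, and after that a disguised worker can no longer hide. Let $a=\log_2(n/L)$ and $b=\ln(Ln^\beta)/\ln^2 2$. For noise confined to one coordinate, and in the regime of Section~\ref{sec:model}, we make three contributions:
(i) we show that about $L(a+q)$ tests suffice, so that every field with $q=o(a)$ attains the counting bound (Section~\ref{sec:gt});
(ii) we show that about $L\max(a,b)$ tests suffice over every field, so that the condition $q\gg M$ is not needed (Section~\ref{sec:gt}); and
(iii) we prove that, with random coefficients, every contact matrix and every decoder need about $L\min(q/2,b)$ tests, and about $Lq$ tests if $q=o(b)$ (Section~\ref{sec:converse}).
The converse is the main technical contribution. These results concern the number of tests. Our decoders use exhaustive search, and we make no claim about their running time.

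\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. The field is $\F$, its size is $q$, and $\F^*=\F\setminus\{0\}$. The support of a vector $x$ is $\supp(x)$. The binary entropy function $h$ is in bits, and mutual information is in nats. Limits are taken as $n\to\infty$, and $f\ll g$ means $f=o(g)$.

\section{System Model}\label{sec:model}
A scheme with $M$ tests starts from a \emph{contact matrix} in $\{0,1\}^{M\times n}$, which may be deterministic or drawn from any distribution. The support $U_i\subseteq[n]$ of its $i$th row is the \emph{pool} of test $i$. As in~\cite{jcm}, the \emph{parity matrix} $\sH\in\F^{M\times n}$ is obtained by replacing each one by an independent uniform element of $\F^*$. The data are encoded so that the correct results $\mathbf{a}^{(w)}\in\F^s$ of the workers satisfy $\sum_w\sH_{i,w}\mathbf{a}^{(w)}=\mathbf{0}$ for all $i$.

In the time-slot of interest, worker $w$ returns $\mathbf{a}^{(w)}+x_w\mathbf{e}$, where $x_w\in\F$ and $\mathbf{e}\ne\mathbf{0}$ is common to all workers. This holds whenever $s=1$, or the attacked workers corrupt the same coordinate. It is the case behind the cancellation probability $1/q$ used in~\cite{jcm}. General noise vectors are discussed in Remark~\ref{rem:vector}. The \emph{attacked set} is $S=\supp(x)$. Any subset of the $L$ unreliable workers may be attacked, so we assume only that $|S|\le L$. The outcome of test $i$ is
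\begin{equation}
y_i=\mathbf{1}\{(\sH x)_i\neq 0\}.
\end{equation}
If a pool contains $j\ge1$ attacked workers, then $(\sH x)_i$ is a sum of $j$ independent uniform elements of $\F^*$. The probability $f_j$ that this sum is zero satisfies $f_1=0$ and $f_{j+1}=(1-f_j)/(q-1)$. Hence,
\begin{equation}\label{eq:cancel}
f_j=\frac{1+(-1)^j(q-1)^{1-j}}{q}\le\frac1{q-1}.
\end{equation}

A decoder estimates $S$ from $(\sH,y)$. Let $M^\star$ be the least $M$ for which some contact matrix and decoder have error probability at most $\delta:=n^{-\beta}$ for every fixed $x$ with $|\supp(x)|\le L$. We define
\begin{equation}
a=\log_2\frac nL,\qquad \Lambda=\ln\frac L\delta,\qquad b=\frac{\Lambda}{\ln^2 2}.
\end{equation}
The parameters $L$, $q$ and $\beta$ may depend on $n$. All asymptotic statements assume that, for a constant $\beta_0>0$,
\begin{equation}\label{eq:regime}
\beta\ge\beta_0,\qquad b=o(L),\qquad Lb^2\le n .
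\end{equation}
This includes $L=\lceil n^\theta\rceil$ for all fixed $\theta\in(0,1)$ and $\beta>0$. It implies that $a\to\infty$, $\ln n\le\Lambda/\beta_0$ and $\ln(1/\delta)=\Theta(b)$.

\section{Group Testing for Identifying the Attacked Workers}\label{sec:gt}
We use two schemes, each with a parameter $\eps\in(0,1)$. The first exploits accidental zeros, while the second only tolerates them.

\smallskip
\noindent\textbf{Sparse-plus-dense scheme:} \textit{Define $\rho\in[0,1]$ by $(1-\rho)^L=\frac{q-2}{2(q-1)}$. In the first $M_1=\lceil L\log_2\frac{qn}{\eps L}\rceil$ rows of $\sH$, each entry is independently selected with probability $\rho$. Selected entries are uniform on $\F$, and the others are zero. The remaining $M_2=\lceil(1+4\eps)qL\rceil$ rows are uniform on $\F^n$. The decoder returns the support of a sparsest vector that gives the outcomes $y$.}

Given their positions, the nonzero entries of $\sH$ are independent and uniform on $\F^*$, as the model requires.

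\smallskip
\noindent\textbf{Partition scheme:} \textit{Let $m=\lceil L/\ln2\rceil$ and $\Delta=\lceil(1+\eps)\max(a,b)\ln 2\rceil$. The $M=m\Delta$ tests form $\Delta$ groups of size $m$. Every worker independently joins one uniformly chosen pool in each group. A set $S'$ is admissible if it meets the pool of every positive test, and the pools of at most $\xi M$ negative tests, where $\xi>0$ is a small constant. The decoder returns a smallest admissible set.}

This is a variant of the constant column weight designs of Boolean group testing~\cite{jas,thresholds}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, under~\eqref{eq:regime} and for every sequence of field sizes $q$,
\begin{equation}\label{eq:main}
(1-o(1))\max\{a,\min(q/2,b)\}\;\le\;\frac{M^\star}{L}\;\le\;(1+o(1))\min\{a+q,\max(a,b)\}.
\end{equation}
If $q=o(b)$, then $q/2$ can be replaced by $q$. In particular,
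\begin{equation}\label{eq:phases}
M^\star=(1+o(1))\cdot
\begin{cases}
La & \text{if } q\ll a, \text{ or if } b\le a,\\
Lq & \text{if } a\ll q\ll b,\\
L\max(a,b) & \text{if } q\ge 2b.
\end{cases}
\end{equation}
\end{theorem}

\begin{rem}
For $L=\lceil n^\theta\rceil$ and fixed $\beta$, we have $b/a\to(\theta+\beta)/((1-\theta)\ln2)$, and the whole transition takes place at $q=\Theta(\log n)$. With $\beta=1$, a field of constant size needs about $4.3$ times fewer tests than a large field at $\theta=0.5$, and about $27$ times fewer at $\theta=0.9$. A $Z$-channel model would instead charge for cancellations. For $q=2$ its capacity is $\log_2(5/4)$, so it would require more than $3La$ tests. The middle case of~\eqref{eq:phases} arises, for example, when $L=\lceil n/\ln^3n\rceil$ or when $\beta\to\infty$.
\end{rem}

Theorem~\ref{thm:main} rests on three propositions. The first two are proved in Appendices~\ref{app:small} and~\ref{app:large}, and the third in Section~\ref{sec:converse}.

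\begin{prop}\label{prop:small}
For every field, all $1\le L\le n$ and every $x$ with $|\supp(x)|\le L$, the sparse-plus-dense scheme errs with probability at most $2\exp(-\eps^2L/10)$.
\end{prop}

\begin{prop}\label{prop:large}
Assume~\eqref{eq:regime} and $q\to\infty$. For a suitable $\xi=\xi(\eps,\beta_0)$, the partition scheme errs with probability $o(\delta)$, uniformly over all $x$ with $|\supp(x)|\le L$.
\end{prop}

\begin{prop}\label{prop:converse}
Assume~\eqref{eq:regime} and $q\to\infty$. Then $M^\star\ge(1-o(1))L\min(q/2,b)$. If also $q=o(b)$, then $M^\star\ge(1-o(1))Lq$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps$. Since $\ln(1/\delta)=o(L)$, the error bound of Proposition~\ref{prop:small} is below $\delta$ for large $n$. Since $a\to\infty$, we have $\log_2(q/\eps)=o(a+q)$. Therefore, $M^\star\le(1+4\eps+o(1))L(a+q)$. If $q\le\sqrt a$, then $a+q\le(1+o(1))\max(a,b)$. If $q>\sqrt a$, then Proposition~\ref{prop:large} gives $M^\star\le(1+\eps+o(1))L\max(a,b)$. As $\eps$ is arbitrary, the upper bound follows.

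For a fixed $\sH$, a decoder has at most $2^M$ possible inputs. If $S$ is a uniform $L$-subset, it therefore succeeds with probability at most $2^M/\binom nL\le 2^{M-La}$. This gives $M^\star\ge La-1$ for large $n$, which proves the lower bounds when $q\le a$. When $q>a$, we combine it with Proposition~\ref{prop:converse}.
\end{proof}

\begin{rem}\label{rem:vector}
The proof of Proposition~\ref{prop:large} applies to arbitrary fixed nonzero noise vectors in $\F^s$. Hence, about $L\max(a,b)$ tests suffice for such noise too, however slowly $q$ grows. The gain of small fields does not extend to all noise vectors, because linearly independent ones never cancel and the tests are then Boolean. A Boolean scheme with error $\delta$ has error at most $2\delta$ in our model over a sufficiently large field. By~\eqref{eq:phases}, it needs about $L\max(a,b)$ tests.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} does not determine the leading constant in the transitions between the cases of~\eqref{eq:phases}. Also, Proposition~\ref{prop:converse} covers every contact matrix, but it uses the randomness of the coefficients. We do not know whether carefully chosen coefficients can do better.
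\end{rem}

\section{Converse for Arbitrary Contact Matrices}\label{sec:converse}
Boolean converses find a disguised worker by a correlation inequality~\cite{mtt,aldridge}, and strengthen the bound by using many workers with disjoint neighborhoods in a smaller population~\cite{optimal,bay}. We use both ideas. However, a disguised worker need not be undetectable here, as Proposition~\ref{prop:small} shows. The new step is to prove that it stays hard to detect unless the tests nearly determine its noise value. We then show that determining noise values and preventing disguises compete for the same tests.

\subsection{A Random Attack}
We prove both claims of Proposition~\ref{prop:converse} together. Let $\bar q=\min(q,2b)$. For the first claim (Case~I), set $\kappa=2$ and $\omega=b^{1/5}$. For the second claim (Case~II, where $q=o(b)$), set $\kappa=1$ and $\omega=(b/q)^{1/5}$. In both cases $\omega\to\infty$, and the claimed bound is $(1-o(1))L\tau$, where $\tau=\bar q/\kappa\le b$.

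Fix $\eps\in(0,1)$, and let $N=\lfloor Lb^2\rfloor\le n$ and $p=(1-\eps)L/N$. Suppose that, for infinitely many $n$, a scheme has error probability at most $\delta$ and
\begin{equation}\label{eq:few}
M\le(1-\eps)^4L\tau=(1-\eps)^3pN\tau .
\end{equation}
Note that $M\le Lb=o(N)$. We attack each worker of $[N]$ independently with probability $p$, using independent uniform noise values in $\F^*$. The other workers are not attacked, and we delete them from the pools. By the Chernoff bound, $\P(|S|>L)\le e^{-\eps^2L/2}\le\delta$. Hence, we can fix a deterministic contact matrix for which the error probability under this attack is at most $2\delta$.

A test is \emph{light} if $|U_i|\le b^4$. In Case~II, a test is \emph{small} if $p|U_i|\le\omega$, while in Case~I no test is small. Let $A$ be the set of workers in $[N]$ that belong to at most $b^4$ light tests and at most $\omega^2\tau$ small tests. Counting worker-test incidences gives
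\begin{equation}\label{eq:A}
N-|A|\le M+\frac{M\omega/p}{\omega^2\tau}\le M+\frac N\omega=o(N).
\end{equation}

\subsection{Workers Whose Noise Is Not Determined}
Label each attacked worker independently as \emph{revealed} with probability $\eps$, and as \emph{hidden} otherwise. Denote the two sets by $R$ and $V$. The \emph{offset} of test $i$ is $c_i=\sum_{u\in U_i\cap R}\sH_{i,u}x_u$. Its law depends only on $j_i=|U_i\cap R|$, and is invariant under multiplication by $\F^*$. By~\eqref{eq:cancel}, it can be generated as follows.
\begin{itemize}
\item If $j_i=0$, the test is called \emph{rough}, and $c_i=0$.
\item If $j_i\ge1$, the test is rough with probability $(q-1)^{1-j_i}$, and \emph{smooth} otherwise. A smooth test has $c_i$ uniform on $\F$. A rough test has $c_i=0$ with probability $(1+(-1)^{j_i})/q\le 2/q$, and otherwise $c_i$ is uniform on $\F^*$.
\end{itemize}
The entries $\sH_{i,u}$ with $u\in U_i\cap R$ are then drawn from their conditional law given $c_i$ and $x_R$. For $q\ge3$, a test is rough with probability at most $\E[2^{1-j_i}]$. Thus, if its pool contains $k$ workers that are independently revealed with probability $\eps p$, then
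\begin{equation}\label{eq:rough}
\P(\text{the test is rough})\le 2(1-\eps p/2)^k\le 2e^{-\eps pk/2}.
\end{equation}
The \emph{state} $\Sigma$ consists of $R$, $V$ and the set of smooth tests. Given $\Sigma$, the noise values are still independent and uniform on $\F^*$.

\smallskip
\noindent\textbf{Auxiliary observation:} \textit{A probe of test $i$ with offset law $\nu$ consists of independent uniform coefficients $\lambda_v\in\F^*$ for $v\in U_i\cap V$, an independent $c\sim\nu$, and the bit $\mathbf{1}\{c+\sum_v\lambda_vx_v\ne0\}$. Given $\Sigma$, the observation $\mathcal Z$ consists of the following independently drawn probes. A test that is smooth or small has one probe, whose offset law is that of $c_i$ given $\Sigma$. Every other test has two probes, one with offset $0$ and one with offset uniform on $\F^*$.}

The two probes allow us to simulate the test after further workers have been attacked in order to disguise someone. They are the source of the factor of two in Case~I.

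For $w\in V$, let $I_w(\Sigma)$ be the mutual information between $x_w$ and $\mathcal Z$ in state $\Sigma$. We define
\[
C=\bigl\{w\in A:\ \E[I_w(\Sigma)\mid w\in V]>(1-\eps)\ln\bar q\bigr\},\qquad u_i=(1-p)^{|U_i\cap C|}.
\]
Here, $u_i$ is the probability that pool $i$ contains no attacked member of $C$. Further, let
\[
k_i=|U_i\cap A|,\qquad r_w=\sum_{i:\,w\in U_i}2e^{-\eps p(k_i-1)/2}\quad (w\in A).
\]
A worker $w\in A\setminus C$ is \emph{good} if $r_w\le\omega\tau$ and no pool satisfies $U_i\cap A=\{w\}$. Let $G$ be the set of good workers. The following lemma, proved in Appendix~\ref{app:budget}, bounds the number of tests that the workers of $C$ leave free.

\begin{lemma}\label{lem:budget}
For large $n$, we have $|G|\ge\eps N/2$ and $\sum_{i=1}^Mu_i\le(1-\eps)^2p\tau|G|$.
\end{lemma}

\subsection{Disguised Workers}
For $w\in G$, let $D_w$ be the event that every light test containing $w$ also contains an attacked worker of $A\setminus\{w\}$. The next two lemmas show that this event is not too rare, and that it confuses the decoder. They are proved in Appendices~\ref{app:disguise} and~\ref{app:confuse}.

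\begin{lemma}\label{lem:disguise}
For large $n$, at least $\eps^2N/4$ good workers satisfy $\P(D_w)\ge e^{-(1-\eps)\Lambda}$.
\end{lemma}

\begin{lemma}\label{lem:confuse}
Uniformly over $w\in G$, we have $\P(w\text{ is misclassified}\mid D_w)\ge e^{-o(b)}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
The event $D_w$ depends only on the set $B_w$ of workers in $A$ that share a light test with $w$. Each $B_w$ has at most $b^8$ elements, and each worker lies in at most $b^8$ of these sets. From the workers of Lemma~\ref{lem:disguise}, we can therefore greedily choose a set $W$ with pairwise disjoint sets $B_w$ and
\[
|W|\ge\frac{\eps^2N}{4(b^{16}+1)}=Le^{-o(b)}.
\]
The events $D_w$ with $w\in W$ are independent, and
\[
\sigma:=\sum_{w\in W}\P(D_w)\ge Le^{-(1-\eps)\Lambda-o(b)}=\delta e^{\eps\Lambda-o(b)}.
\]
If $\sigma>2$, remove workers from $W$ until $1<\sigma\le2$. Since $\ln(1/\delta)=\Theta(b)$, in either case we obtain $\delta e^{\Omega(b)}\le\sigma\le2$.

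Let $Y$ be the number of these events that occur, and let $k=\lceil b\rceil$. Then $\P(Y\ge k)\le\sigma^k/k!\le2^k/k!$. As $N/\delta=e^{O(b)}$, it follows that $N\,\P(Y\ge k)=o(\delta)$. Lemma~\ref{lem:confuse} now gives
\[
\sigma e^{-o(b)}\le\sum_{w\in W}\P(D_w,\ w\text{ is misclassified})\le k\,\P(\text{error})+N\,\P(Y\ge k)\le(2k+1)\delta .
\]
This contradicts $\sigma\ge\delta e^{\Omega(b)}$. Hence,~\eqref{eq:few} fails for all large $n$, and $\eps$ was arbitrary.
\end{proof}

\section{Distributed Scheme}
Either parity matrix defines a code of dimension at least $n-M$, which can be used for encoding as in~\cite{jcm}. With the sparse-plus-dense scheme, the server can also correct the results. Its $M_2\ge2L$ dense rows, restricted to the columns in $S$, have full column rank except with probability at most $q^{L-M_2}\le2^{-L}$. Once $S$ is known, the values of these checks determine the noise.

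The same matrix can serve in every time-slot, provided that the noise in each slot has the form of Section~\ref{sec:model} and is independent of $\sH$. Suppose that each unreliable worker is attacked independently with probability $\alpha$ per slot. After $Z$ slots, the union of the identified sets is then the set of unreliable workers, except with probability at most $Z\delta+L(1-\alpha)^Z$. For $q=o(a)$, the redundancy of the code is at most $(1+o(1))L\log_2(n/L)$, whatever the value of $\alpha$. The checks are evaluated in each of the $Z$ slots, and we do not claim that the total number of evaluations is optimal for $\alpha<1$.

\appendices

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}
If $x=0$, the decoder is correct, so assume $x\ne0$. Call $x'$ a \emph{competitor} if its support $S'$ satisfies $S'\ne S$ and $|S'|\le|S|$. An error requires a competitor that gives the outcomes $y$.

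Fix a competitor, let $\ell=|S'\setminus S|$, and consider one of the first $M_1$ rows. A set is \emph{hit} if it contains a selected entry. Let $t_0$, $t_1$ and $t$ be the probabilities that $S\cap S'$, $S\setminus S'$ and $S'\setminus S$, respectively, are not hit. Write $r=1/q$ and $z=(1-\rho)^L$, so that $2z(1-r)=1-2r$. Then
\[
t_1\le t=z^{\ell/L},\qquad t_0t\ge t_0t_1\ge z,
\]
with the convention $0^0=1$.

Suppose that exactly one of the two differences is hit, and $S\cap S'$ is not. Then one of the two check values is zero and the other is uniform on $\F$, so the outcomes differ with probability $1-r$. In every other case in which a difference is hit, the two values are independent and uniform, so the outcomes differ with probability $2r(1-r)$. Hence, the outcomes differ with probability at least
\[
2r(1-r)(1-t_1t)+(1-r)(1-2r)\,t_0\bigl[t_1(1-t)+t(1-t_1)\bigr]
\ \ge\ 2r(1-r)(1-t^2)+(1-2r)^2(1-t).
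\]
They therefore agree with probability at most
\[
\phi(t):=2r(1-r)(1+t^2)+(1-2r)^2t .
\]
The polynomial $\phi$ has nonnegative coefficients, and substitution gives $\phi(1)=1$ and $\phi(z)=1/2$. By H\"older's inequality,
\[
\phi(z^{\ell/L})\le\phi(z)^{\ell/L}\phi(1)^{1-\ell/L}=2^{-\ell/L}.
\]
At most $q^L(qn)^\ell/\ell!$ competitors have a given $\ell$. The expected number of competitors that agree with $x$ on the first $M_1$ tests is thus at most
\begin{equation}\label{eq:survive}
q^L\sum_{\ell\ge0}\frac{(qn\,2^{-M_1/L})^\ell}{\ell!}\le q^Le^{\eps L}.
\end{equation}

The number $K$ of dense tests with outcome $0$ is binomial with mean at least $(1+4\eps)L$. By the Chernoff bound, $\P(K<(1+3\eps)L)\le e^{-\eps^2L/10}$. A nonzero competitor is linearly independent of $x$, since their supports differ. Given the check values of $x$, it therefore reproduces the $K$ zeros with probability $q^{-K}$. The competitor $x'=0$ agrees with $x$ on all dense tests with probability $q^{-M_2}$. In both cases, the probability that $K\ge(1+3\eps)L$ and the competitor agrees on all dense tests is at most $q^{-(1+3\eps)L}$. The two blocks of rows are independent, so~\eqref{eq:survive} bounds the error probability by
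\[
e^{-\eps^2L/10}+e^{\eps L}q^{-3\eps L}\le2e^{-\eps^2L/10}.
\]

\section{Proof of Proposition~\ref{prop:large}}\label{app:large}
We treat nearby and distant sets separately, as in the Boolean analysis of~\cite{thresholds}. We use only two properties of the noise. A pool with exactly one attacked worker is positive. Also, given the pools, those that meet $S$ are negative independently, each with probability at most $1/(q-1)$. Both properties hold for arbitrary nonzero noise vectors, since at most one value of an attacked worker's coefficient makes the check vanish.

The probability of more than $\xi M$ accidental zeros is at most $2^M(q-1)^{-\xi M}=o(\delta)$. We may therefore assume that $S$ is admissible.

A pool is \emph{private} to $w\in S$ if $w$ is its only attacked member. In each group, independently, $w$ has a private pool with probability at least $(1-1/m)^{L-1}\ge e^{-L/m}\ge1/2$. Choose $\gamma\in(0,1/2)$ with $(1+\eps)(1-h(\gamma))\ge1+\eps/2$. Since $\Delta\ln2\ge(1+\eps)\Lambda$, the probability that some attacked worker has fewer than $\gamma\Delta$ private pools is at most
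\[
L\,2^{-(1-h(\gamma))\Delta}\le\delta e^{-\eps\Lambda/2}=o(\delta).
\]
We exclude this event too. It remains to rule out admissible sets $S'\ne S$ with $|S'|\le|S|$. Let $\ell=|S'\setminus S|\le|S\setminus S'|$. The case $\ell=0$ is impossible, since a proper subset of $S$ misses a private pool. Choose a constant $\eta\in(0,1)$ with $2\eta^\gamma e^{2/\beta_0}\le1/e$.

\emph{Case $1\le\ell\le\eta L$.} Let $T'=S'\setminus S$, and choose $T\subseteq S\setminus S'$ with $|T|=\ell$. The set $T'$ must meet all private pools of the members of $T$. So at least $\gamma\Delta\ell$ of the $\Delta\ell$ pool choices made by $T'$ land in pools that meet $T$. Given the choices of $T$, each does so independently with probability at most $\ell/m\le\eta$. There are at most $n^{2\ell}\le e^{2\Delta\ell/\beta_0}$ pairs $(T,T')$. This case therefore has probability at most
\[
\sum_{\ell\ge1}\bigl(2\eta^\gamma e^{2/\beta_0}\bigr)^{\Delta\ell}\le2e^{-\Delta}=o(\delta).
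\]

\emph{Case $\ell>\eta L$.} Say that a pool \emph{separates} $S$ and $S'$ if it meets exactly one of them. If both sets are admissible, at most $2\xi M$ pools separate them. The number of separating pools does not increase if we add elements of $S$ to $S'$, or add new fictitious workers to both sets. To bound the probability of this event, we may thus assume that $S\cap S'$, $S\setminus S'$ and $S'\setminus S$ have sizes $L-\ell$, $\ell$ and $\ell$.

In each group, replace these three sizes by independent Poisson variables with the same means. Each of them equals its mean with probability at least $1/(3\sqrt L)$. An event's probability in the original model is therefore at most $(3\sqrt L)^{3\Delta}=2^{o(M)}$ times its probability in the Poisson model. In the latter, the pools separate the two sets independently, each with probability
\[
2e^{-L/m}(1-e^{-\ell/m})=1-2^{-\ell/L}+o(1).
\]
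For $\xi<1/4$, the probability of at most $2\xi M$ separating pools is hence at most $2^{-M(\ell/L-2\xi-h(2\xi)-o(1))}$. The number of sets $S'$ with a given $\ell$ is at most
\[
2^Ln^\ell/\ell!\le(2e)^L2^{a\ell}\le2^{M\ell/((1+\eps)L)+o(M)} .
\]
Choose $\xi$ so that $2\xi+h(2\xi)<\eta\eps/(1+\eps)$. The union bound over $\ell$ and $S'$ is then $2^{-\Omega(M)}=o(\delta)$.

\section{Proof of Lemma~\ref{lem:budget}}\label{app:budget}
Fix a state. Since the hidden noise values are independent,
\[
\sum_{w\in V\cap C}I_w(\Sigma)\le I(x_{V\cap C};\mathcal Z)\le I(x_{V\cap C};\mathcal Z\mid x_{V\setminus C}).
\]
The coefficients and offsets of the probes are independent of $x_V$. Condition on them and on $x_{V\setminus C}$. If $U_i\cap V\cap C=\varnothing$, the bit of a probe of test $i$ is then determined. Otherwise, it is $0$ with probability at most $1/(q-1)$, so its entropy in nats is at most
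\[
h\Bigl(\frac1{\bar q-1}\Bigr)\ln2=(1+o(1))\frac{\ln\bar q}{\bar q}.
\]

The pool $U_i$ meets $V\cap C$ with probability at most $1-u_i$. In Case~I, every test has at most two probes. In Case~II, the expected number of tests with two probes is at most $2Me^{-\eps\omega/2}=o(M)$, by~\eqref{eq:rough}. In both cases, the expected number of probes whose pool meets $V\cap C$ is at most $\kappa\sum_i(1-u_i)+o(M)$. Averaging over the state, and using $\P(w\in V)=(1-\eps)p$ and the definition of $C$, we get
\[
(1-\eps)^2p|C|\ln\bar q\le\frac{\ln\bar q}{\bar q}\Bigl(\kappa\sum_i(1-u_i)+o(M)\Bigr).
\]
Together with $\tau=\bar q/\kappa$ and~\eqref{eq:few}, this yields
\begin{equation}\label{eq:left}
0\le\sum_iu_i\le(1-\eps)^2p\tau\bigl[(1-\eps)N-|C|+o(N)\bigr].
\end{equation}

Next,
\[
\sum_{w\in A}r_w=\sum_i2k_ie^{-\eps p(k_i-1)/2}=O(M/p)=O(N\tau),
\]
so only $o(N)$ workers have $r_w>\omega\tau$. At most $M=o(N)$ workers are the only member of some $U_i\cap A$. With~\eqref{eq:A}, we obtain $|G|\ge N-|C|-o(N)$. The bracket in~\eqref{eq:left} is therefore at most $|G|-\eps N/2$ for large $n$, and both claims follow.

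\section{Proof of Lemma~\ref{lem:disguise}}\label{app:disguise}
Harris' inequality~\cite{harris} states that increasing functions of independent binary variables have nonnegative covariance. For $w\in G$, it gives
\[
\ln\frac1{\P(D_w)}\le\sum_{i:\,w\in U_i}\psi_i,\qquad \psi_i:=-\ln\bigl(1-(1-p)^{k_i-1}\bigr).
\]
Consider a test with $g_i:=|U_i\cap G|\ge1$. By the definition of a good worker, $k_i\ge2$, so $\psi_i\le\ln(1/p)$. Moreover, $k_i\ge|U_i\cap C|+g_i$. If $g_i\ge2$, then with $d=p(g_i-1)$ we have
\[
\psi_i\le-\ln(1-u_ie^{-d})\stackrel{\rm(a)}{\le}-u_i\ln(1-e^{-d})\stackrel{\rm(b)}{\le}\frac{u_i\ln^22}{d}.
\]
Here, (a) holds because $v\mapsto-\ln(1-v)$ is convex and vanishes at $0$, and (b) holds because $-d\ln(1-e^{-d})$ is largest at $d=\ln2$. Thus, $g_i\psi_i\le\ln(1/p)+u_i\ln^22/p$ whenever $g_i\ge1$. By Lemma~\ref{lem:budget}, $\tau\le b$ and $M\ln(1/p)=O(Lb\ln b)=o(N)$,
\[
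\frac1{|G|}\sum_{w\in G}\ln\frac1{\P(D_w)}\le(1-\eps)^2\tau\ln^22+o(1)\le(1-\eps)^2\Lambda+o(1).
\]
By Markov's inequality, at least an $\eps/2$ fraction of $G$ has $\ln(1/\P(D_w))\le(1-\eps)\Lambda$ for large $n$. The lemma follows from $|G|\ge\eps N/2$.

\section{Proof of Lemma~\ref{lem:confuse}}\label{app:confuse}
For laws $\mu,\mu'$ on a finite set, let $\mathsf B(\mu,\mu')=\sum_z\sqrt{\mu(z)\mu'(z)}$. We need two standard facts. First, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lecam}
\sum_z\min\{\mu(z),\mu'(z)\}\ge\mathsf B(\mu,\mu')^2/2 ,
\end{equation}
and the two laws have a coupling whose probability of agreement is the left side. Second, suppose that a channel has output laws $\mu_t$, and mutual information $I$ under some input law. For independent inputs $t,t'$ with that law,
\begin{equation}\label{eq:cutoff}
\E\,\mathsf B(\mu_t,\mu_{t'})\ge e^{-I}.
\end{equation}
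This says that the cutoff rate is at most the mutual information~\cite{gallager}. To verify it, let $\bar\mu=\E\mu_t$ and $g=\E\sqrt{\mu_t}$. Applying Jensen's inequality to the posterior of $t$, and then to $\bar\mu$, gives $-I\le\sum_z\bar\mu(z)\ln(g(z)^2/\bar\mu(z))\le\ln\sum_zg(z)^2$.

\smallskip
\noindent\textbf{Step 1: Conditioning on $D_w$ adds few attacked workers.}
Fix $w\in G$, and let $S_0$ have the unconditioned law of $S\setminus\{w\}$. The event $D_w$ is increasing and depends only on $A\setminus\{w\}$. By Harris' inequality, conditioning on it does not decrease the probability of any increasing event. By Strassen's theorem~\cite{strassen}, two random sets whose laws are ordered in this way can be coupled so that one contains the other. Hence, there is a random set $X\subseteq A\setminus(S_0\cup\{w\})$ such that $S_0\cup X$ has the law of $S\setminus\{w\}$ given $D_w$.

We claim that $\E|X|\le r_w$. Call $u$ \emph{pivotal} if, with the status of all other workers fixed, $D_w$ holds exactly when $u$ is attacked. Given $D_w$ and that $u$ is not pivotal, $u$ is attacked with probability $p$. Therefore,
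\[
\E|X|=\sum_{u\ne w}\bigl(\P(u\in S\mid D_w)-p\bigr)\le\E[\text{number of pivotal workers}\mid D_w].
\]
On $D_w$, each pivotal worker is the only attacked member of $(U_i\cap A)\setminus\{w\}$ for some test $i$ that contains $w$. The event that this set has at most one attacked member is decreasing. By Harris' inequality, its conditional probability is at most its unconditional probability, which is at most $2(1-p/2)^{k_i-1}$. Summing over $i$ proves the claim.

\smallskip
\noindent\textbf{Step 2: A favorable state.}
Label the workers of $S_0$ and choose the smooth tests as in Section~\ref{sec:converse}, independently of $X$ given $S_0$. Place $w$ in $V$, whether or not it is attacked. The resulting $\Sigma$ has the law of the state conditioned on $w\in V$. Give the workers of $S_0\cup X$ independent uniform noise values in $\F^*$. Independently, let $x_w$ be $0$ with probability $1-p$ and uniform on $\F^*$ otherwise. This generates the random attack conditioned on $D_w$.

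Call a test \emph{exceptional} if it is rough and contains $w$, or if it is small and meets $X$. Let $J$ be the set of exceptional tests. For large $n$, the following hold together with probability at least $\eps/3$:
\begin{enumerate}
\item[(i)] $I_w(\Sigma)\le(1-\eps/2)\ln\bar q$;
\item[(ii)] $|J|\le\omega^2\tau$ in Case~I, and $|J|\le\omega^2\tau+\omega^4\tau^2$ in Case~II;
\item[(iii)] every pool that contains $w$ meets $S_0\cup X$.
\end{enumerate}
Indeed, (i) has probability at least $\eps/2$, by Markov's inequality and $w\notin C$. By Step~1 and~\eqref{eq:rough}, both $|X|$ and the number of rough tests containing $w$ have mean at most $r_w\le\omega\tau$. So both are at most $\omega^2\tau$, except with probability at most $2/\omega$. Each member of $X\subseteq A$ lies in at most $\omega^2\tau$ small tests, which gives (ii). Property (iii) holds for light tests because of $D_w$. It fails for some other test with probability at most $M(1-p)^{b^4-1}=o(1)$.

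By the choice of $\omega$, property (ii) implies $|J|/q=o(b)$. From now on, we condition on $\Sigma$, $X$ and $x_{R\cup X}$, and assume (i)--(iii).

\smallskip
\noindent\textbf{Step 3: The tests outside $J$.}
Test $i$ defines a probe, which consists of the entries $\sH_{i,v}$ with $v\in U_i\cap V$, the offset
\[
c_i'=c_i+\sum_{u\in U_i\cap X}\sH_{i,u}x_u,
\]
and the bit $y_i$. The other entries of row $i$ can be generated from $c'_i$ without knowing $x_V$. For $t\in\F$, let $\mu_t$ be the joint law of the probes of the tests outside $J$ when $x_w=t$.

For $t\in\F^*$, these probes can be simulated from $\mathcal Z$. If test $i$ is smooth, then $c_i'$ is uniform on $\F$, as in $\mathcal Z$. If it is small, then it avoids $X$, so $c_i'=c_i$. Otherwise, $\mathcal Z$ has two probes of this test. The law of $c_i'$ is invariant under multiplication by $\F^*$, so it is a mixture of their two offset laws, and we choose one of the two probes with the corresponding weights. The data processing inequality, (i) and~\eqref{eq:cutoff} now give
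\[
\frac1{(q-1)^2}\sum_{t,t'\in\F^*}\mathsf B(\mu_t,\mu_{t'})\ge\bar q^{\,-1+\eps/2}.
\]
The terms with $t=t'$ contribute $1/(q-1)\le2/\bar q$. Since $\bar q\to\infty$, the average of $\mathsf B(\mu_t,\mu_{t'})$ over distinct $t,t'\in\F^*$ is at least $1/\bar q$ for large $n$.

Every test outside $J$ that contains $w$ is smooth. Replace $c_i'$ by $c_i'+t\,\sH_{i,w}$ in each of these tests. This is a bijection on the observations that keeps the offsets uniform, and it maps $\mu_{t'}$ to $\mu_{t'-t}$ for every $t'\in\F$. Therefore, $\mathsf B(\mu_t,\mu_{t'})=\mathsf B(\mu_0,\mu_{t'-t})$. In other words, telling an attacked $w$ from an unattacked one is as hard as telling two noise values apart. Each nonzero difference arises from exactly $q-2$ pairs $(t,t')$, so
\begin{equation}\label{eq:overlap}
\frac1{q-1}\sum_{t\in\F^*}\mathsf B(\mu_0,\mu_t)\ge\frac1{\bar q}.
\end{equation}

\smallskip
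\noindent\textbf{Step 4: The exceptional tests.}
Fix $t\in\F^*$. By~\eqref{eq:lecam}, we can couple the experiments with $x_w=0$ and $x_w=t$ so that the rows and outcomes outside $J$ agree with probability at least $\mathsf B(\mu_0,\mu_t)^2/2$. The noise values on $V\setminus\{w\}$ may differ between the two experiments, but they are nonzero in both. The rows in $J$ are independent of each other, of the remaining rows and of $x_V$. We draw them once and use them in both experiments.

Consider $i\in J$. If $U_i$ meets $(V\setminus\{w\})\cup X$, then the row has an independent uniform coefficient on a worker that is attacked in both experiments. Each of the two check values then vanishes with probability at most $1/(q-1)$. Otherwise, the test is rough and contains $w$, and $j_i\ge1$ by (iii). The two values are then $c_i$ and $c_i+t\,\sH_{i,w}$, which vanish with probability at most $2/q$ and $1/(q-1)$, respectively. In either case, both outcomes equal $1$ with probability at least $1-3/(q-1)$.

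The two experiments thus give the same $(\sH,y)$ with probability at least
\[
\frac{\mathsf B(\mu_0,\mu_t)^2}{2}\Bigl(1-\frac3{q-1}\Bigr)^{|J|}=\mathsf B(\mu_0,\mu_t)^2e^{-o(b)}.
\]
When they do, the decoder misclassifies $w$ in one of them. Each of the events $x_w=0$ and $x_w\ne0$ has probability at least $p$. Averaging over $t$, and using~\eqref{eq:overlap}, Jensen's inequality and Step~2, we conclude that
\[
\P(w\text{ is misclassified}\mid D_w)\ge\frac\eps3\cdot\frac p{\bar q^{\,2}}\,e^{-o(b)}=e^{-o(b)},
\]
since $p=\Theta(b^{-2})$ and $\bar q\le2b$.

\end{document}
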